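# Exponential Lower Bounds for Max–Min–Plus Representations of Queueing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks of single-server queues with irreducible Markov routing and at least three customers are considered. Once the routing table is fixed, the $M$th departure time from a node can be written exactly in terms of the service times by means of maximum, minimum and addition. We determine, for almost every table, whether the shortest such expression has polynomial or exponential length. The length is polynomial in $M$ if the network is a closed cycle, or if it is open and the node is not downstream of a cycle through two or more nodes. In all other cases it is $2^{\Theta(M)}$, even when subtraction and multiplication are allowed. Consequences for unbiased gradient estimates and for exact parallel simulation without branching are also given.

## 1 Introduction

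Event times in stochastic networks can often be expressed through given random variables by the operations $\max$, $\min$ and $+$. Krivulin [1] based his conditions for unbiased gradient estimation on such expressions, which he obtained for activity, reliability and queueing networks. For the first two classes, repeated squaring of a matrix gives expressions of length $n^{O(\log n)}$ for a network of $n$ nodes. For queueing networks, [1, Theorem 2] asserts only that an expression exists, and the paper warns that it may be hard to find.

We ask when that theorem can be improved to give a short expression. For single-server networks with irreducible Markov routing and at least three customers, the answer depends only on the routing graph. A closed cycle and the feed-forward part of an open network have expressions of polynomial length. Everywhere else, for almost every routing table, an exact expression for the $M$th departure time needs length exponential in $M$. Three nodes and three customers already suffice for this.

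The polynomial cases rest on known ideas. Recursions for event times are developed in [2, 3]. Greenberg, Lubachevsky and Mitrani [4] and Baccelli and Canales [5] used merging and max-plus matrix products to simulate networks in parallel. Our contribution is the converse, for which we know of no earlier result.

Lower bounds for tropical circuits, such as those of Jerrum and Snir [6], do not cover subtraction; see the discussion in [7]. When subtraction is allowed, the usual method is to find a line on which the function has many corners, as in Mulmuley [8] and Telgarsky [9]. On the lines we use, the departure time has only $O(M)$ corners. We therefore follow the corners as the line moves. The corners of a short expression lie on few Lipschitz graphs, whereas those of the departure time need exponentially many. The nearest argument we know is that of Safran [10], who covers singular points by activation hyperplanes to bound the width of neural networks of fixed depth.

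Section 2 describes the networks and states the problem. Section 3 gives the upper bounds. In Section 4 we develop the method of Lipschitz graphs. The main result, Theorem 8, is proved in Section 5, and its applications and limitations are discussed in Section 6.

## 2 Queueing Networks and the Representation Problem

### 2.1 The Network

We use the model of [1]. There are $L\ge2$ single-server nodes with infinite buffers and first-come, first-served discipline. Node $i$ initially holds $n_i$ customers, $0\le n_i\le\infty$, and the network is not empty. The $j$th service at node $i$ takes time $\tau_{ij}$, after which the customer goes at once to node $s_{ij}$. The array $S=(s_{ij})$ is the *routing table*. The service times are arbitrary positive numbers with $\sum_j\tau_{ij}=\infty$ for each $i$.

Write $\vee$ for maximum and $\wedge$ for minimum. The departure times satisfy

$$
\delta_{ij}=(\alpha_{ij}\vee\delta_{i,j-1})+\tau_{ij},\qquad \delta_{i0}=0. \tag{1}
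$$

Here $\alpha_{ij}=0$ for $j\le n_i$. For $j>n_i$, it is the $(j-n_i)$th smallest of the times $\delta_{km}$ with $s_{km}=i$.

Under *Markov routing* the entries of $S$ are independent, and $s_{ij}=k$ with probability $p_{ik}$. The matrix $P=(p_{ik})$ is always assumed irreducible.

A node with $n_i=\infty$ is a *source*. It generates an arrival stream, and a customer routed to it has in effect left the system. The network is *open* if it has a source and *closed* otherwise. Thus the model includes open and closed Jackson networks with single servers.

The *routing graph* $G$ has an arc $i\to k$ whenever $i\ne k$, $p_{ik}>0$, and $k$ is not a source. In particular, every cycle of $G$ has at least two nodes and contains no source.

### 2.2 Expressions

**Definition 1.** An *expression* is a finite binary tree with the operations $\vee,\wedge,+$ at its inner vertices and variables at its leaves. In an *extended expression*, each leaf may be any affine function of finitely many variables. The *length* is the number of leaves.

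Subtraction and multiplication by real constants can be pushed down to the leaves. Hence they are available in extended expressions at no cost.

Fix a node $K$ and a table $S$. Let $\Lambda(M)$ be the least length of an expression equal to $\delta_{KM}$ for all service times. Let $\Lambda^*(M)\le\Lambda(M)$ be the corresponding length for extended expressions. The expression may depend on $S$ and $M$ in any way.

**Example 1.** Consider the central server network with $(n_1,n_2,n_3)=(0,1,2)$ and

$$
S=\begin{pmatrix}2&3&2&3&\cdots\\ 1&1&1&1&\cdots\\ 1&1&1&1&\cdots\end{pmatrix}.
$$

From (1) we get

$$
\delta_{22}=\bigl(\tau_{21}\vee((\tau_{21}\wedge\tau_{31})+\tau_{11})\bigr)+\tau_{22}.
$$

The variable $\tau_{21}$ occurs twice, because it marks both an arrival at node 1 and the release of server 2. We will see that such repetitions compound and cannot be removed by algebraic simplification.

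### 2.3 Schedules and Regular Tables

A *move* from node $i$ takes one customer from it, and the $j$th such move delivers the customer to $s_{ij}$. A *schedule* is a finite sequence of moves, starting from the initial state, in which no move is made from an empty node. The $j$th move from $i$ is identified with service $(i,j)$.

Let $H(j)$ be the least integer such that, whenever $p_{ik}>0$, the first $H(j)$ entries of row $i$ contain $k$ at least $j$ times. This function is nondecreasing and $H(j)\ge j$. Put $\kappa=2/\min\{p_{ik}:p_{ik}>0\}$.

We call a table *regular* if it uses only transitions of positive probability and $H(j)\le\kappa j$ for all large $j$. By the strong law of large numbers, a Markov table is regular w.p. 1. For a regular table every service takes place. Indeed, some node completes infinitely many services, so its successors do too, and $P$ is irreducible.

## 3 Algebraic Representations and Their Lengths

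In this section the table is regular. Let $J$ be the result of applying $H$ to $M$ a total of $L$ times, and put $N=LJ$. Then $N\le L\kappa^LM$ for all large $M$.

The first lemma is a quantitative form of [1, Theorem 2].

**Lemma 1.** *There is a schedule of at most $N$ moves ending with service $(K,M)$, and $\Lambda(M)\le(2L+2)^N$.*

*Proof.* For a schedule $w$, define times $\delta^w_{ij}$ by (1) with one change. For $j>n_i$, let $\alpha^w_{ij}$ be the time $\delta^w$ of the $(j-n_i)$th move into $i$ in $w$. This move precedes service $(i,j)$ in $w$. Each $\delta^w_{ij}$ thus involves one service time and at most two earlier values. If $w$ has at most $N$ moves, the resulting expressions have length less than $2^N$.

We have $\delta_{ij}\le\delta^w_{ij}$ by induction along $w$. Indeed, the first $j-n_i$ moves into $i$ all have times $\delta^w$ at most $\alpha^w_{ij}\vee\delta^w_{i,j-1}$. Their true times are no larger, so $\alpha_{ij}$ obeys the same bound.

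Now fix the service times and order the true completions chronologically, breaking ties arbitrarily. Say that $(i,j)$ *needs* service $(i,j-1)$ if $j>1$. If $j>n_i$, it also needs the service supplying the $(j-n_i)$th arrival at $i$. A needed service ends strictly earlier than the one that needs it.

Close the set $\{(K,M)\}$ under this relation. The result consists of the first $r_i$ services at each node $i$, with $r_K=M$. In chronological order it is a schedule $w$. It contains the first $r_i-n_i$ true arrivals at $i$ whenever $r_i>n_i$, so $\delta^w=\delta$ on it.

Suppose $i\ne K$ and $r_i>0$. Then $(i,r_i)$ is needed as one of the first $r_k$ arrivals at some node $k$. Therefore

$$
r_i\le H(r_k),\qquad \delta_{ir_i}<\delta_{kr_k}.
$$

Repeat this step from $k$. By the second inequality no node recurs, so we reach $K$ in fewer than $L$ steps. Hence all $r_i\le J$, and $w$ has at most $N$ moves.

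It follows that $\delta_{KM}=\bigwedge_w\delta^w_{KM}$, where $w$ runs over the schedules of at most $N$ moves ending with $(K,M)$. There are at most $(L+1)^N$ of them. ∎

The next lemma applies the constructions of [4, 5] to routing tables.

**Lemma 2.** *Suppose that the network is closed and $G$ is a single cycle, or that it is open and $K$ cannot be reached in $G$ from a cycle. Then $\Lambda(M)$ is bounded by a polynomial in $J$ that does not depend on the table.*

*Proof.* We first eliminate immediate returns. Let $\hat\alpha_i(e)$ be the time of the $e$th arrival at $i$ from other nodes. Set it to zero if $e\le0$ or $i$ is a source. Counting the customers left after the $(j-1)$th departure gives

$$
\delta_{ij}=(\hat\alpha_i(e_{ij})\vee\delta_{i,j-1})+\tau_{ij},\qquad
e_{ij}=j-n_i-\#\{m<j:s_{im}=i\}. \tag{2}
$$

The index $e_{ij}$ is nondecreasing in $j$ and does not exceed $j$. Below we allow the constants $0$ and $-\infty$. They can be removed afterwards because service times are positive.

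In the open case, (2) yields

$$
\delta_{ij}=\bigvee_{m=1}^{j}\bigl(\hat\alpha_i(e_{im})+\tau_{im}+\dots+\tau_{ij}\bigr).
$$

If $i$ is not a source and $e\ge1$, then

$$
\hat\alpha_i(e)=\bigwedge_{\sum_k e_k=e}\ \bigvee_{k:\,e_k>0}(\text{time of the }e_k\text{th departure from }k\text{ to }i),
$$

where $k$ runs over the predecessors of $i$ in $G$ and the $e_k$ are nonnegative integers. The time in parentheses is $\delta_{km}$ for a fixed $m\le H(e)$.

Start with $\delta_{KM}$ and substitute these formulae repeatedly. No cycle leads to $K$, so the process stops after at most $L$ levels, and all indices are at most $J$. The length obtained is at most $\bigl(J^2+JL(J+1)^L\bigr)^L$.

In the closed case each node has one predecessor, so every nonzero $\hat\alpha_i(e)$ is a fixed departure time. Evaluate (2) along a schedule given by Lemma 1. If node $i$ currently holds $q_i$ customers and has had $E_i$ arrivals from its predecessor, its next service uses the index $E_i-q_i+1$. Hence it suffices to retain, for each node, its last departure time and at most $q_i$ latest arrival times.

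Together with the constant $0$, this makes at most $V=L+1+\sum_in_i$ values. Each move transforms them by a max-plus matrix of order $V$ whose entries are $0$, $-\infty$ or a service time. Split the product of these matrices in halves repeatedly. This gives an expression of length at most $V(2V)^{\lceil\log_2N\rceil}$. ∎

## 4 A Theoretical Background of the Lower Bound

In this section, a function $f(x,y)$ of $x\in R$ and $y\in R^d$ is always one given by an extended expression. It is therefore Lipschitz and piecewise affine, with finitely many slopes. We use the maximum norm on $R^d$.

**Definition 2.** Lipschitz functions $\xi_1,\dots,\xi_r:R^d\to R$ *cut* $f$ if, for every $y$, the function $f(\cdot,y)$ is affine on each open interval containing none of the points $\xi_i(y)$. We denote by $\nu(f)$ the least possible value of $r+1$.

The Lipschitz constants are not restricted. What matters is that one family serves for all $y$.

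**Lemma 3.** *If $r$ functions cut both $f$ and $g$, they cut every linear combination of $f$ and $g$. At most $r+1$ functions can be added so that the enlarged family also cuts $f\vee g$ and $f\wedge g$.*

*Proof.* The first statement is clear. Order statistics of Lipschitz functions are Lipschitz, so we may assume $\xi_1\le\dots\le\xi_r$. Put $h=f-g$. For each of the $r+1$ intervals, we construct a Lipschitz function that marks the change of sign of $h$ there, if one occurs.

On an unbounded interval, the slope of $h$ in $x$ is continuous in $y$ and takes finitely many values. It is therefore constant. Thus $h=\mu x+u(y)$ with $u$ Lipschitz, and we add $-u/\mu$ if $\mu\ne0$.

For the interval between $\xi_i$ and $\xi_{i+1}$, let $U=\{y:\xi_i(y)<\xi_{i+1}(y)\}$. For $y\in U$ we have on this interval

$$
h(x,y)=\mu(y)(x-\xi_i(y))+u(y),\qquad u(y)=h(\xi_i(y),y).
$$

The function $u$ is Lipschitz. The slope $\mu$ is continuous on $U$ and takes finitely many values, so it is locally constant. Hence $U'=\{y\in U:\mu(y)\ne0\}$ is open, and its boundary lies outside $U$. Define

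$$
v=|u/\mu|\wedge(\xi_{i+1}-\xi_i)\ \text{ on }U',\qquad v=0\ \text{ elsewhere}.
$$

On $U'$ the function $v$ is locally Lipschitz with a uniform constant. It tends to zero at the boundary of $U'$, where $\xi_i=\xi_{i+1}$. Considering its restrictions to line segments shows that $v$ is Lipschitz on $R^d$. If $h$ changes sign in the interval, it does so at $\xi_i+v$, and we add this function. ∎

Affine functions have $\nu=1$, and the lemma gives

$$
\nu(f+g)\le\nu(f)+\nu(g),\qquad \nu(f\vee g),\ \nu(f\wedge g)\le2\nu(f)+2\nu(g). \tag{3}
$$

We also consider computations that reuse their results, as in [7]. A *program* of width $W$ proceeds in rounds. Each round computes at most $W$ values. Each value is the maximum or minimum of two affine combinations of the inputs and the values from earlier rounds. The output is an affine combination of the inputs and the computed values.

**Lemma 4.** *(i) If $f$ has an extended expression of length $s$, then $\nu(f)\le s^5$.*

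*(ii) If $f$ is computed in $D$ rounds by a program of width $W$, then $\nu(f)\le(W+1)^D$.*

*Proof.* (i) We use induction on $s$ and the balancing idea of Brent [11]. The case $s=1$ is clear. For $s\ge2$, descend from the root to a subexpression $\psi$ of length greater than $s/2$ whose operands have lengths $s_1,s_2\le s/2$. There remain $s_0=s-s_1-s_2<s/2$ leaves outside $\psi$. We claim that

$$
f=((\psi+A)\vee B)\wedge C,
$$

where each of $A,B,C$ is absent or has length at most $s_0$.

To see this, start with $(A,B,C)=(0,-\infty,+\infty)$ and go from $\psi$ to the root. By distributivity, the operations $+u$, $\vee u$ and $\wedge u$ replace the triple by

$$
(A+u,B+u,C+u),\qquad(A,B\vee u,C\vee u),\qquad(A,B,C\wedge u),
$$

respectively. This proves the claim. Now (3) and the induction hypothesis give

$$
\nu(f)\le8s_1^5+8s_2^5+10s_0^5\le10(s/2)^4s<s^5.
$$

(ii) Suppose $r$ functions cut all values available before a round. By Lemma 3, at most $W(r+1)$ more are needed to cut the new values. Thus $r+1$ grows by a factor of at most $W+1$ per round. ∎

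We now introduce the function that will be found inside the networks. For $y=(z_1,\dots,z_m,l_1,\dots,l_m)$, put

$$
g_0=x,\qquad g_k=(g_{k-1}-l_k)\vee(g_{k-1}\wedge z_k),\quad k=1,\dots,m. \tag{4}
$$

For $l_k>0$, step $k$ leaves values below $z_k$ unchanged, collapses $[z_k,z_k+l_k]$ to $z_k$, and lowers larger values by $l_k$. Each step adds at most one flat interval, so $g_m(\cdot,y)$ has at most $2m$ corners. Nevertheless, it is hard to cut.

**Lemma 5.** *Let $m\ge1$ and $\rho>0$. If $f-g_m$ is constant on the set*

$$
|x|<\rho,\qquad |z_k|<\rho,\qquad 0<l_k<\rho\qquad(k=1,\dots,m), \tag{5}
$$

*then $\nu(f)>2^m$.*

*Proof.* Fix a family that cuts $f$. Choose $0<\varepsilon<\min\{1/4,\rho/2\}$ so small that all its Lipschitz constants are less than $1/(8\varepsilon)$.

For $I\subset\{1,\dots,m\}$, let $x_I=\sum_{k\in I}\varepsilon^k$. Define $y_I$ by $l_k=\varepsilon^k$ for all $k$, by $z_m=0$, and, for $k<m$, by

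$$
z_k=\begin{cases}-2\varepsilon^{k+1},&k\in I,\\ \phantom{-}2\varepsilon^{k+1},&k\notin I.\end{cases}
$$

The point $(x_I,y_I)$ belongs to (5). Put $\sigma_k=\sum_{j\in I,\,j>k}\varepsilon^j$, so that $0\le\sigma_k<2\varepsilon^{k+1}$. For $x$ near $x_I$ we have

$$
g_k(x,y_I)=\sigma_k+x-x_I,\qquad k=0,\dots,m-1.
$$

This follows by induction on $k$. If $k\in I$, then $g_{k-1}-l_k$ is close to $\sigma_k>z_k$, so $g_k=g_{k-1}-l_k$. If $k\notin I$, then $g_{k-1}$ is close to $\sigma_k<z_k$, so $g_k=g_{k-1}$.

The value $\sigma_{m-1}$ is $0$ or $l_m$, and these are the two corners of the last step of (4). Hence $f(\cdot,y_I)$ has a corner at $x_I$. Some member $\xi$ of the family therefore satisfies $\xi(y_I)=x_I$.

Let $I\ne I'$, and let $k$ be the least index at which they differ. Then

$$
|x_I-x_{I'}|\ge\varepsilon^k-2\varepsilon^{k+1}\ge\varepsilon^k/2,\qquad \|y_I-y_{I'}\|\le4\varepsilon^{k+1}.
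$$

A function serving both $I$ and $I'$ would have Lipschitz constant at least $1/(8\varepsilon)$. So the family has at least $2^m$ members. ∎

## 5 Lower Bounds for the Networks

A *lasso* is a path $b\to c_1\to\dots\to c_q\to c_1$ in $G$, where $q\ge2$ and the nodes $b,c_1,\dots,c_q$ are distinct. We write $a=c_q$. Fix a lasso and a simple path $a=d_0\to\dots\to d_r=K$ in $G$, with $r=0$ if $K=a$.

A *race* in a schedule is a block of $q+1$ consecutive moves along the lasso, started when $b$ holds at least two customers, $a$ holds exactly one, and $c_1,\dots,c_{q-1}$ are empty. Its net effect is to transfer one customer from $b$ to $c_1$.

**Lemma 6.** *Suppose a schedule contains, in this order and possibly separated by other moves,*

1. *$m\ge1$ races, from the first to the last of which neither $a$ nor $b$ is ever empty;*
2. *$r$ consecutive moves along $d_0\to\dots\to d_r$, started when $d_1,\dots,d_r$ are empty and $a$ has not been empty since the last race;*
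3. *a final move, which is service $(K,M)$, such that $K$ is never empty between the end of part 2 and this move.*

*Then the service times can be chosen as affine functions of $(x,y)$ so that $\delta_{KM}-g_m$ is constant on a set (5). In particular, $\Lambda^*(M)\ge2^{m/5}$.*

*Proof.* Divide the schedule into steps $1,\dots,T$. Each of the $m$ races is one step, and each other move is one step.

*The service times.* Call the services completed at $c_1,\dots,c_{q-1}$ within a race *short*. Those of race $k$ receive duration $l_k/(q-1)$. Services not completed in the schedule receive duration $T+1$.

Every other service $(i,j)$ has a *nominal end*, the number of the step containing it. Its *nominal start* is the least $t\ge0$ such that, after step $t$, node $i$ has made $j-1$ moves and is not empty. Give the service the difference of these numbers, a positive integer, as its duration. Then make three corrections:

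- add $x$ to the service of $a$ that ends in the first race;
- add $z_k-z_{k-1}$, with $z_0=0$, to the service of $b$ that ends in race $k$;
- subtract $l_k$ from the service of $a$ that follows the one ending in race $k$.

All durations are positive on (5) when $\rho$ is small.

*The network follows the steps.* We claim that, for small $\rho$, the services of step $t$ end at times $t+O(\rho)$, and the state at time $t+1/2$ is the state of the schedule after step $t$. The implied constants may depend on the schedule.

Assume this for the earlier steps. The services in progress at time $t-1/2$ began within $O(\rho)$ of their nominal starts. Hence those among them that end before $t+1/2$ are exactly the ones belonging to step $t$, and they end at $t+O(\rho)$. If step $t$ is a single move, any service it starts lasts at least $1-O(\rho)$, and the claim follows.

If step $t$ is a race, customers leave $a$ and $b$ for the empty node $c_1$. The earlier one receives the short services and reaches $a$ at time $t+O(\rho)$. The later one begins the next service at $c_1$, which is not short. New services also begin at $a$ and $b$ at times $t+O(\rho)$. Whichever customer is earlier, the resulting state is that of the schedule. This proves the claim.

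*The exact times.* The *lag* of a service is its true end minus its nominal end. Services completed before the first race have zero lag. So the services of $a$ and $b$ ending in that race have lags $x=g_0$ and $z_1$.

Suppose these lags are $g_{k-1}$ and $z_k$ in race $k$, which is step $t$. The next service at $a$ starts at

$$
t+\bigl(g_{k-1}\vee((g_{k-1}\wedge z_k)+l_k)\bigr).
$$

After the correction $-l_k$, its lag is $g_k$. The next service at $b$ starts at $t+z_k$, because another customer is waiting there. Until the next race both servers work without a pause, so each lag passes from one service to the next. With the correction at $b$, the lags in race $k+1$ are $g_k$ and $z_{k+1}$.

After the last race, $a$ keeps the lag $g_m$ until part 2. The nodes $d_1,\dots,d_r$ are then empty, so each starts a service on the customer's arrival and inherits this lag. Node $K$ keeps it until the final move. Thus $\delta_{KM}=T+g_m$.

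An affine substitution does not increase the length of an extended expression. Lemmas 4 and 5 now give the last statement. ∎

**Example 2.** In Example 1, take the lasso $3\to1\to2\to1$ and $K=a=2$. Repeat the moves $3\to1\to2\to1\to3$ a total of $m$ times, and finish with a move from node 2. Lemma 6 applies with $M=m+1$. Its substitution is

$$
\tau_{21}=1+x,\quad\tau_{2,k+1}=2-l_k,\quad\tau_{1,2k-1}=l_k,\quad\tau_{1,2k}=1\qquad(1\le k\le m),
$$

$$
\tau_{31}=1+z_1,\quad\tau_{3k}=2+z_k-z_{k-1}\qquad(2\le k\le m),
$$

and it gives $\delta_{2,m+1}=2m+1+g_m$. Every extended expression for $\delta_{2M}$ in this network therefore has length at least $2^{(M-1)/5}$.

Next we show that a random table supplies linearly many races.

**Lemma 7.** *Let the routing be Markov and $\sum_in_i\ge3$. Suppose $G$ has a lasso from whose cycle $K$ can be reached. Then there is a constant $\lambda>0$ such that, w.p. 1, for all large $M$ there is a schedule as in Lemma 6 with $m=\lfloor\lambda M\rfloor$.*

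*Proof.* A *walk* from a nonempty node $u$ makes a move from $u$, then a move from the node that received the customer, and so on. At any point, its net effect is to transfer one customer from $u$ to the current position.

Each move reads a new entry of the table. Given the past, the positions of a walk therefore form a Markov chain with matrix $P$. By irreducibility there are $R$ and $p>0$ with the following property. From any start, the walk hits a prescribed node, or traverses a prescribed path of at most $L$ arcs of $G$, within $R$ moves with probability at least $p$.

Let $n$ be the initial number of customers outside the sources. We build the schedule from walks in four stages.

1. Send all these $n$ customers to $b$. If $b$ then holds fewer than three, the network is open, and we bring the missing ones from a source. Send one customer from $b$ to $a$. Now $a$ holds one customer, $b$ holds at least two, and all other nodes except the sources are empty.

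2. Walk from $b$ until the lasso has been traversed $m$ times. A customer stays at each of $a$ and $b$ throughout, and every traversal is a race. The walk ends at $c_1$.

3. Send to $a$ every customer outside the sources who is not already there. Now $a$ holds at least two customers, and $d_1,\dots,d_r$ are empty. If $r>0$, walk from $a$ until the path $d_0\to\dots\to d_r$ has been traversed. Node $a$ is never empty during this stage.

4. Leave one customer at $K$. Walk with another from $a$ until the $M$th move from $K$, which occurs w.p. 1.

The result satisfies Lemma 6, provided that the number $X$ of moves in the first three stages is less than $M$.

These stages consist of at most $m+2n+8$ periods of waiting for a node or a path. Given the past, the length of each period is stochastically at most $R$ times a geometric variable with success probability $p$. Choose $\lambda>0$ so that the moment generating function of this bound at $\lambda$ is at most 2. For $m=\lfloor\lambda M\rfloor$ we obtain

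$$
\Pr\{X\ge M\}\le2^{m+2n+8}e^{-\lambda M}\le2^{2n+8}(2/e)^{\lambda M}.
$$

These probabilities are summable in $M$, and the Borel–Cantelli lemma completes the proof. ∎

We can now state the main result.

**Theorem 8.** *Consider a network of Section 2 with irreducible Markov routing and $3\le\sum_in_i\le\infty$, and fix a node $K$.*

*(i) Suppose that the network is closed and $G$ is a single cycle, or that it is open and $K$ cannot be reached in $G$ from a cycle. Then there is a constant $d$ such that, w.p. 1, $\Lambda(M)\le M^d$ for all large $M$.*

*(ii) In every other case there are constants $0<\gamma<\Gamma$ such that, w.p. 1,*

$$
2^{\gamma M}\le\Lambda^*(M)\le\Lambda(M)\le2^{\Gamma M}\qquad\text{for all large }M.
$$

*The constants do not depend on the table.*

*Proof.* The table is regular w.p. 1, so the upper bounds follow from Lemmas 1 and 2. By Lemmas 6 and 7, the lower bound holds with any positive $\gamma<\lambda/5$ once we find a lasso from whose cycle $K$ can be reached.

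If the network is open, take a cycle from which $K$ can be reached. It contains no source. By irreducibility, some arc enters it from outside, and this gives the lasso.

If the network is closed, $G$ is strongly connected, so any lasso will do. Take a shortest cycle. If no arc enters it from outside, it contains all the nodes. Any further arc would then close a shorter cycle, so $G$ would be a single cycle. This is excluded in (ii). ∎

Every network with two nodes falls under (i). Thus three nodes are both necessary and sufficient for case (ii) to occur.

## 6 Applications

We begin with gradient estimation. The estimates in [1] are derivatives of expressions in the service times. One might hope to shorten the expression by asking only that its derivative have the right mean. This is impossible when each service has its own mean as a parameter.

**Corollary 9.** *Fix a regular table and an extended expression $\varphi$ in the service times. Let these times be independent and exponential, and let $\theta$ be the vector of means of those on which $\varphi$ or $\delta_{KM}$ depends. Write $\tau_{ij}=\theta_{ij}\omega_{ij}$, with $\omega_{ij}$ standard exponential. If*

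$$
E\Bigl[\frac{\partial\varphi}{\partial\theta}\Bigr]=\frac{\partial}{\partial\theta}E[\delta_{KM}]
$$

*on a nonempty open set of $\theta$, then $\varphi$ has length at least $\Lambda^*(M)$.*

*Proof.* By Lemma 1, the vector $\theta$ is finite. The function $\varphi$ is Lipschitz and is differentiable outside finitely many hyperplanes. By dominated convergence, its derivative and expectation commute. Hence $E[\varphi-\delta_{KM}]$ equals a constant $c$ on some ball.

The Laplace transform of $\varphi-\delta_{KM}-c$ thus vanishes on an open set. By analyticity and uniqueness of the transform, this continuous function vanishes on the positive orthant. The constant $c$ can be absorbed into the leaves of $\varphi$. ∎

Products of sample functions are also considered in [1]. They do not shorten the representation either.

**Corollary 10.** *For a regular table, $\Lambda^*(M)$ is unchanged if all everywhere differentiable functions of two real variables, including multiplication, are allowed as further operations.*

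*Proof.* Let $\varphi$ be such an expression for $\delta_{KM}$. For each subexpression $\psi$, let $\psi'(\tau)$ be the right derivative of $\psi(t\tau)$ at $t=0$.

At a differentiable operation, $\psi'$ is a fixed linear combination of the derivatives of the operands. At a maximum or minimum, it is the derivative of one fixed operand if their values at the origin differ. Otherwise it is the maximum or minimum of the two derivatives. So $\varphi'$ has an extended expression no longer than $\varphi$.

Finally, $\varphi(t\tau)=\delta_{KM}(t\tau)=t\,\delta_{KM}(\tau)$ for $t>0$, which gives $\varphi'=\delta_{KM}$. ∎

Our last application is to parallel simulation. In case (i) of Theorem 8, the constructions of Lemma 2 can be evaluated in $O(\log M)$ rounds by programs of polynomial width, in the manner of [4, 5]. This does not extend to any network in case (ii).

**Corollary 11.** *In case (ii) of Theorem 8, w.p. 1 and for all large $M$, every program of width $W\ge1$ that computes $\delta_{KM}$ for all service times has at least $\gamma M/\log_2(W+1)$ rounds.*

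*Proof.* Make the substitution of Lemma 6 for the schedule of Lemma 7. If the program has $D$ rounds, Lemmas 4 and 5 give $(W+1)^D>2^{\lfloor\lambda M\rfloor}$. ∎

Programs of polynomial width therefore need $\Omega(M/\log M)$ rounds, even if the routing table is known in advance.

In conclusion, we note the limits of these results. The lower bounds concern exact identities. They do not apply to approximations, to computations that are correct only with high probability, or to algorithms that branch on the data. In particular, the event-by-event gradient algorithms of [1] remain efficient. Closed networks with exactly two customers are not classified here, since a race requires three.

## References

[1] N. Krivulin, Unbiased estimates for gradients of stochastic network performance measures, *Acta Appl. Math.* 33 (1993), 21–43. arXiv:1210.5418.

[2] F. Baccelli, G. Cohen, G. J. Olsder and J.-P. Quadrat, *Synchronization and Linearity*, Wiley, 1992.

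[3] P. Glasserman and D. D. Yao, *Monotone Structure in Discrete-Event Systems*, Wiley, 1994.

[4] A. G. Greenberg, B. D. Lubachevsky and I. Mitrani, Algorithms for unboundedly parallel simulations, *ACM Trans. Comput. Syst.* 9 (1991), 201–221.

[5] F. Baccelli and M. Canales, Parallel simulation of stochastic Petri nets using recurrence equations, *ACM Trans. Model. Comput. Simul.* 3 (1993), 20–41.

[6] M. Jerrum and M. Snir, Some exact complexity results for straight-line computations over semirings, *J. ACM* 29 (1982), 874–897.

[7] C. Hertrich and L. Sering, ReLU neural networks of polynomial size for exact maximum flow computation, arXiv:2102.06635.

[8] K. Mulmuley, Lower bounds in a parallel model without bit operations, *SIAM J. Comput.* 28 (1999), 1460–1509.

[9] M. Telgarsky, Benefits of depth in neural networks, *Proc. 29th Conference on Learning Theory*, 2016, 1517–1539.

[10] I. Safran, Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks, arXiv:2608.23877.

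[11] R. P. Brent, The parallel evaluation of general arithmetic expressions, *J. ACM* 21 (1974), 201–206.
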